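\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Exp}[1]{E\left[{#1}\right]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Separating Strong and Weak Ties by Cutting a Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sparse social network, the squares through an edge can say more about its
strength than the triangles do. Rotabi, Kamath, Kleinberg and Sharma explained
this with a theorem about a random graph in which every node belongs to two
small communities. Their argument controls the sizes and the intersections of
the communities, and then analyzes triangles and squares separately, case by
case. We give a short, self-contained proof that treats both motifs at once and
needs no control of sizes or intersections. It rests on one observation: after
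a path is cut at any edge, the remaining edges appear independently in each
layer of communities. The proof determines the expected counts up to an
additive $O(\ln^3 n/n)$, and so also identifies the exact range of densities in
which the theorem holds.
\end{abstract}

\section{Introduction}

The links that a person keeps on a social platform include a few close
relationships among many casual ones. A traditional way to find the close ones
is to count mutual friends, that is, triangles. When most relationships go
unrecorded, however, even a strong tie may lie in no triangle. Working with
Twitter data, Rotabi, Kamath, Kleinberg and Sharma~\cite{rkks} found that it
then helps to count cycles of length four, or \emph{squares}.

\paragraph{Squares and triangles in a planted model.}
Their main theorem concerns the \emph{double planted model}. Each of $n$ nodes
joins two random groups of size about $c=\alpha\ln n$. Each group links its
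members with probability $\rho/\sqrt c$, and all other pairs are linked with
probability $\ln n/n$. Write $\Delta(x,y)$ and $\Box(x,y)$ for the numbers of
triangles and squares through an edge $(x,y)$. Theorem~2 of~\cite{rkks} asserts
that
\begin{align}
\Exp{\Delta(x,y)}&<1, & \Exp{\Box(x,y)}&<1
  &&\text{if $x,y$ share no group,} \label{eq:weak}\\
\Exp{\Delta(x,y)}&<2, & \Exp{\Box(x,y)}&>\sqrt c\,\rho^3
  &&\text{if $x,y$ share a group.} \label{eq:strong}
\end{align}
Here $n$ is large, and the range of $\rho$ is left implicit. We prove
\eqref{eq:weak} and the square bound in \eqref{eq:strong} for every constant
$\rho>0$. We prove the triangle bound in \eqref{eq:strong} whenever it is true:
for nodes sharing $m$ groups it holds exactly when $m\rho^2<2$, and so it holds
for all edges exactly when $\rho<1$.

\paragraph{Cutting a path.}
The difficulty in the original proof is that groups overlap. A path from $x$ to
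$y$ can move from one group to another, even if no group contains both of its
ends. In~\cite{rkks} such paths are handled by fixing all the groups, invoking
two concentration lemmas, and counting ``potential bad pairs'' of intermediate
nodes. Triangles get a separate analysis with three cases, and squares that use
a noise edge form a further case whose details are omitted.

We fix the path and leave the groups random. The graph is covered by three
independent layers, two of communities and one of noise. If a layer is not
asked to supply the whole path, the edges that it is asked to supply are
independent. All the ways of mixing layers therefore add up to at most a single
power $(w_0+w_1+w_2)^\ell$, where $w_i$ is the density of layer $i$ and $\ell$
is the length of the path. This replaces both concentration lemmas, the count
of bad pairs, and the case analysis.

After reviewing related work, we define the models and give the proof, which
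consists of Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

\section{Related Work}

The closest work is~\cite{rkks}, to which the models and the theorem are due;
we know of no later proof of that theorem. The association of tie strength with
triangles goes back to Granovetter~\cite{granovetter}. Our lower bound starts,
as in~\cite{rkks}, from the paths inside a shared group. That count alone gives
$\frac{(n-2)(n-3)}{n^2}\sqrt c\,\rho^3$, slightly less than the value in
\eqref{eq:strong}, and we add a term that closes the gap.

A second line of work counts subgraphs in unions of random communities. Taking
a union bound over assignments of edges to layers is a known device there. It
is used by Gr\"ohn, Karjalainen and Leskel\"a~\cite{gkl}, and is related to the
clique covers of Karo\'nski, Scheinerman and Singer-Cohen~\cite{kss}.
In~\cite{gkl} each community is a layer. For us a layer is an entire partition,
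so there are only three layers and the sum is bounded in one step.

Finally, averaging over random labels along a path or cycle is standard for
stochastic block models~\cite{mns,cgv}, as is the independence of the edges of
a forest when the labels are uniform. Recovery of small disjoint communities
from triangle counts is studied by G\"osgens and Dreveton~\cite{gd}. Our
contribution is to combine the layer decomposition with this independence so
that overlaps need no separate treatment. The proof uses no result from these
papers.

\section{Theoretical Modeling}

\subsection{Graph Models}

Fix constants $\alpha,\rho>0$ (in the notation of~\cite{rkks},
$\alpha=\alpha_1$ and $\rho=pq$), and put
\[
c=\alpha\ln n,\qquad k=\lceil n/c\rceil,\qquad
s=\frac{\rho}{\sqrt c},\qquad r=\frac{\ln n}{n}.
\]
Throughout, $n$ is sufficiently large in terms of $\alpha$ and $\rho$, on which
implied constants may also depend. In particular $r\le s\le1$.

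\subsubsection{Single Planted Model}

To generate a \emph{community layer}, let every node choose one of $k$ groups
uniformly and independently, and join each pair in a common group independently
with probability $s$. In the single planted model, the graph $G_S$ of strong
ties is one such layer $G_1$. The observed graph $G_L$ is obtained from $G_S$
by adding noise: take an independent random graph $G_0$ that contains each pair
independently with probability $r$, and add those of its edges whose ends share
no group.

\subsubsection{Double Planted Model}

Here $G_S=G_1\cup G_2$ is the union of two independent community layers, and
$G_L$ is obtained by adding the edges of $G_0$ whose ends share a group in
neither layer. Thus
\[
G_L\subseteq G_0\cup G_1\cup G_2 .
\]

\subsection{Theoretical Analysis}

Fix two nodes $x,y$ together with their choices of groups, and let $m$ be the
number of groups they share. Probabilities are taken over everything else. Let
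$\Delta(x,y)$ and $\Box(x,y)$ count the paths of length two and three from $x$
to $y$ in $G_L$. When $(x,y)$ is an edge, these are the numbers of triangles
and squares through it. The presence of that edge depends only on the coins for
the pair $(x,y)$, which none of these paths uses, so conditioning on it changes
nothing. Our error terms involve
\[
d=nr+2cs=\ln n+2\rho\sqrt c=O(\ln n).
\]

\subsubsection{Single Planted Model}

\begin{theorem}\label{thm:single}
In the single planted model, $\Exp{\Box(x,y)}<1$ if $m=0$, and
$\Exp{\Box(x,y)}>\sqrt c\,\rho^3$ if $m=1$. Moreover, $\Exp{\Delta(x,y)}<1$ if
and only if $m\rho^2<1$.
\end{theorem}

This is the companion result in~\cite{rkks}. It follows from the bounds
\eqref{eq:tri} and \eqref{eq:sq} below, whose proof applies unchanged when the
layer $G_2$ is left out.

\subsubsection{Double Planted Model}

\begin{theorem}\label{thm:double}
In the double planted model, for each $m\in\{0,1,2\}$,
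\begin{align}
m\rho^2&<\Exp{\Delta(x,y)}\le m\rho^2+d^2/n, \label{eq:tri}\\
m\sqrt c\,\rho^3&<\Exp{\Box(x,y)}\le m\sqrt c\,\rho^3+d^3/n. \label{eq:sq}
\end{align}
In particular, both expectations are less than $1$ if $m=0$, and
$\Exp{\Box(x,y)}>\sqrt c\,\rho^3$ if $m\ge1$. Moreover, $\Exp{\Delta(x,y)}<2$
if and only if $m\rho^2<2$.
\end{theorem}

Let $\ell\in\{2,3\}$, and let $X$ count the paths of length $\ell$ from $x$ to
$y$ in $G_L$. The complete graph has $N$ such paths, where $N=n-2$ or
$N=(n-2)(n-3)$. Fix one of them, $P$, viewed as a set of edges. By symmetry,
$\Exp{X}=N\Pr[P\subseteq G_L]$. Put $\mu=c^{\ell-1}s^\ell$, which equals
$\rho^2$ for $\ell=2$ and $\sqrt c\,\rho^3$ for $\ell=3$.

\begin{lemma}\label{lem:upper}
$\Exp{X}\le m\mu+d^\ell/n$.
\end{lemma}

\begin{proof}
We first observe that for $i\in\{1,2\}$,
\begin{equation}\label{eq:cut}
\Pr[F\subseteq G_i]=(s/k)^{|F|}\qquad\text{for every }F\subsetneq P.
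\end{equation}
Indeed, cut $P$ at an edge outside $F$, and reveal the layer along $P$, walking
from $x$ to the cut and then from $y$ to the cut. Every edge of $F$ leads to a
node whose group is not yet known. Whatever was seen before, this node chooses
the group of its predecessor with probability $1/k$, and the edge then appears
with probability $s$.

If $P\subseteq G_L$, then either $P$ lies entirely in one community layer, or
it has a partition $(F_0,F_1,F_2)$ with $F_i\subseteq G_i$ and $F_1,F_2\ne P$.
The first event requires all $\ell-1$ interior nodes to choose the same one of
the $m$ shared groups, and all $\ell$ edges to appear in that layer. Its
probability is at most $ms^\ell/k^{\ell-1}$. By \eqref{eq:cut} and the
independence of the layers, the second event has probability at most
\[
\sum_{(F_0,F_1,F_2)} r^{|F_0|}(s/k)^{|F_1|}(s/k)^{|F_2|}=(r+2s/k)^\ell,
\]
where we have extended the sum to all $3^\ell$ partitions. Add the two bounds,
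multiply by $N\le n^{\ell-1}$, and use $n/k\le c$.
\end{proof}

\begin{lemma}\label{lem:lower}
$\Exp{X}>m\mu$.
\end{lemma}

\begin{proof}
The probability that some group contains every node of $P$ is
\[
\theta=1-(1-k^{1-\ell})^m=mk^{1-\ell}\bigl(1-O(c/n)\bigr).
\]
Given all the groups, pairs are joined independently, with probability at least
$s$ inside a group and at least $r$ everywhere. Since
$N=n^{\ell-1}(1-O(1/n))$ and $n/k=c\,(1-O(c/n))$,
\[
\Exp{X}\ge N\theta s^\ell+N(1-\theta)r^\ell
= m\mu-O\Bigl(\frac{\mu c}{n}\Bigr)+(1-o(1))\frac{(\ln n)^\ell}{n}.
\]
The last term outweighs the loss, because
$\mu c=(\rho\sqrt c)^\ell=O((\ln n)^{\ell/2})$.
\end{proof}

The two lemmas give \eqref{eq:tri} for $\ell=2$ and \eqref{eq:sq} for $\ell=3$.
The remaining assertions follow because $d^\ell/n\to0$. This completes the
proof of Theorem~\ref{thm:double}.

\subsection{Remarks on the Statement}

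The following remarks compare our formulation with the wording of~\cite{rkks}.
They play no part in the proof.

\paragraph{The range of $\rho$.}
The analysis in~\cite{rkks} treats one and two shared groups separately, as we
do. By \eqref{eq:tri}, the bound $\Exp{\Delta(x,y)}<2$ is false for $m=2$ and
$\rho\ge1$, so the restriction on $\rho$ cannot be removed. One could instead
condition only on $(x,y)$ being an edge with $m\ge1$. The pair is an edge with
$m=1$ with probability $2(k-1)s/k^2$, and an edge with $m=2$ with probability
at most $2s/k^2$. The case $m=2$ then has weight at most $1/k$, and
Theorem~\ref{thm:double} shows that this averaged form of \eqref{eq:strong}
holds exactly when $\rho<\sqrt2$.

\paragraph{Group sizes.}
Groups are first described in~\cite{rkks} as having $c$ nodes each, but the
proofs and simulations there use random membership with expected size $c$. We
have followed the proofs, and the strict inequality for squares requires this.
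Suppose that each layer uses a uniformly random partition into $k=n/c$ groups
of exactly $c$ nodes. A newly revealed node joins its predecessor's group with
probability at most $(c-1)/(n-3)\le1/k$, so Lemma~\ref{lem:upper} and all our
upper bounds still hold. A shared group now contributes exactly
$(c-2)(c-3)s^3$ expected squares from its own layer. For $m=1$ we get
\[
\Exp{\Box(x,y)}=\Bigl(1-\frac5c+\frac6{c^2}\Bigr)\sqrt c\,\rho^3+O(d^3/n).
\]
In that variant, then, the square bound in \eqref{eq:strong} is false as
written, and holds for all $m\ge1$ after multiplication by $1-5/c$.

\section{Conclusion}

The advantage of squares over triangles in the planted models comes from one
estimate. Each group shared by $x$ and $y$ contributes about $c^{\ell-1}s^\ell$
paths of length $\ell$ between them, and all other paths together contribute at
most $d^\ell/n$ in expectation. At density $s=\rho/\sqrt c$, the first quantity
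is constant for triangles and unbounded for squares. Overlaps between groups
enter only through the second.

\section{Appendix}
\subsection{Conditioning on All the Groups}

The count of bad pairs in~\cite{rkks} has a by-product that is not part of the
theorem: it applies to a typical fixed choice of all the groups. For
completeness we record a compact version of that count, including the noise
edges. Nothing above depends on it.

\begin{proposition}
With probability $1-o(1)$, the groups are such that, conditionally on them,
every pair $x,y$ with no common group has $\Exp{\Delta(x,y)}=O(1/c)$ and
$\Exp{\Box(x,y)}=O(1/\sqrt c)$.
\end{proposition}

\begin{proof}
Let $M=\lceil e^2c+\ln n\rceil=O(c)$. Some group has $M$ or more nodes with
probability at most $2k\binom nM k^{-M}\le2k(ec/M)^M\le2k/n=o(1)$. Some three
nodes agree in both of their groups with probability at most $n^3/k^4=o(1)$.
Fix groups for which neither happens.

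Every node has expected degree at most $D=2Ms+nr=O(\ln n)$. Growing a path from
$x$ and from $y$ toward a noise edge shows that paths of length $\ell$ with
such an edge contribute at most $\ell rD^{\ell-1}=O((\ln n)^\ell/n)$.

For any other path, assign each edge to a community layer containing it. There
are at most $2^\ell$ assignments. Since $x$ and $y$ share no group, some
interior node $z$ has its two edges assigned to different layers. If $\ell=3$,
the other interior node lies in a specified group of $x$ or $y$, which leaves
at most $M$ choices for it. Both groups of $z$ are then determined by its
neighbors on the path, which leaves at most two choices for $z$. These paths
contribute at most $2^{\ell+1}M^{\ell-2}s^\ell$, which is $O(1/c)$ for $\ell=2$
and $O(1/\sqrt c)$ for $\ell=3$.
\end{proof}

\end{document}
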